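\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand*{\tran}{^{\mathsf{T}}}

\title{\LARGE \bf Pointing consensus in three dimensions for 2-rooted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pointing consensus problem, stationary agents must turn their headings toward one target, whose direction is known only to some leaders. We solve this problem in three dimensions, on directed graphs that may contain cycles, for generic positions of the agents and the target. The followers have no common reference frame and no internal states, and they sense only the headings of their neighbors. We prove that a smooth time-invariant law of this kind can stabilize the desired headings if and only if every follower is reached from two leaders by disjoint paths. Under this condition, we construct a law that makes the desired headings exponentially stable and attracts almost all initial conditions. Its parameters are chosen in advance and depend on the graph and the desired headings.
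\end{abstract}

\section{INTRODUCTION}
Cameras, antennas and telescopes that work together must often look at the same point. Since they are located at different places, their headings have to converge to different unit vectors. Achieving this from local information is called pointing consensus.

Trinh, Zelazo, Tran and Ahn \cite{trinh2018} solved the problem in the plane without the collinearity assumption of \cite{zhang2014}. In their scheme, a leader knows its desired heading, and each follower knows the desired angles to its neighbors' headings. Their main theorem gives almost global convergence on rooted graphs, by an argument that requires an acyclic ordering of the agents. The law is smooth and has no internal states. It also needs no common frame when the headings are sensed, because planar rotations commute. Later solutions in \cite{trinh2020,li2025} add estimators of the agents' positions or of the target, and the agents exchange their estimates.

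In three dimensions, the task is to stabilize a prescribed formation on the sphere. Almost global results that use only relative headings are known for special formations, such as consensus on undirected graphs \cite{markdahl2018}, antipodal formations on rings \cite{song2017}, and the regular tetrahedron \cite{zhang2018}. Directed cycles are a recognized difficulty. They can create attracting rotations in consensus iterations on spheres \cite{sidorenko2026}, and they obstruct almost global stabilization of some distance-based formations \cite{belabbas2011}. For formations in the Euclidean plane, complex Laplacians give linear laws on 2-rooted graphs \cite{lin2013}, but that linear structure is not available on the sphere.

This paper extends the theorem of \cite{trinh2018} to three dimensions while keeping its class of laws: smooth, time-invariant, memoryless and independent of the followers' frames. We assume that the positions are generic. First, we construct an almost globally stabilizing law for every graph in which each follower is reached from two leaders by disjoint paths. In the plane, cycles can be discarded by passing to a spanning forest. In space, they cannot be discarded in general, and a cascade argument no longer suffices. Second, we show that on any other graph no law of this class is even locally stabilizing. To our knowledge, almost global stabilization of generic headings by such laws was not previously known for this class of graphs.

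Our law holds each heading on a circle around the heading of one neighbor, and searches that circle until a second neighbor confirms the position. Circles around tree neighbors are also used for planar formations in \cite{zhao2026}, with virtual phases and communication. The searches run at widely separated speeds. Such graded gains are a classical tool for local stabilization \cite{fisher1958,yu2009}, and our task is to show that the search also succeeds globally.

Section \ref{sec:2} states the problem. Section \ref{sec:3} gives the control law and its analysis, which leads to Theorem \ref{thm:main}. Section \ref{sec:4} examines six-agent examples, and Section \ref{sec:5} concludes.

\subsection{Notations and Preliminaries}
Vectors and matrices are written in bold. For a unit vector $\m b$, let $\m P_{\m b}=\m I-\m b\m b\tran$. In a directed graph $\mc G=(\mc V,\mc E)$, the in-neighbors of $i$ form the set $\mc N_i=\{j:(j,i)\in\mc E\}$. Given $\mc L\subset\mc V$, we call $\mc G$ \emph{$k$-rooted} if each $i\notin\mc L$ is the end of $k$ directed paths that start in $\mc L$ and pairwise share only $i$. A list of points is \emph{generic} if its coordinates are algebraically independent over $\mb Q$. We use the following known results.

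\textbf{(F1) Rigidity.} An undirected graph on $m\ge2$ vertices is rigid in the plane if and only if its rank in the generic rigidity matroid is $2m-3$. Its maximal rigid subgraphs partition its edges, and the rank is $\sum(2|\mc X|-3)$, summed over their vertex sets $\mc X$ \cite{lovasz1982,jackson2005}. A 3-connected graph that is rigid after deletion of any one edge is generically globally rigid in the plane \cite{connelly2005,jackson2005}. Its cone, obtained by adding a vertex adjacent to all others, is then generically globally rigid in $\mb R^3$ \cite{connelly2010}. This means that any realization with the same edge lengths as a generic one is congruent to it.

\textbf{(F2) Semialgebraic sets} \cite{dries1998}. Projections and conditions on the dimension of fibers preserve the class of sets that are semialgebraic over $\mb Q$. If all fibers of a semialgebraic map over a nonempty set $\mc Y$ have dimension at least (at most) $u\ge 0$, the preimage of $\mc Y$ has dimension at least (at most) $\dim\mc Y+u$. Every semialgebraic set is a finite union of cells. On a cell of dimension $u$, each of the coordinates, with $u$ exceptions, is a function of the preceding ones. We set $\dim\emptyset=-1$.

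\textbf{(F3) Slow manifolds} \cite{fenichel1979}. Consider a smooth system $\dot{\m b}=\m f(\m b)+\tau\m g(\m b)$. Let $\mc M$ be a compact manifold of zeros of $\m f$, without boundary, whose normal eigenvalues have nonzero real parts. There is a neighborhood $\mc U$ of $\mc M$ such that the following holds for all small $\tau>0$. If there are unstable normal eigenvalues, the points whose forward orbits stay in $\mc U$ lie in a $C^1$ manifold of positive codimension. If there are none, $\mc M$ persists as an exponentially attracting invariant manifold $\mc M_\tau$, which contains all equilibria in $\mc U$. In that case, a $C^1$ submersion $\mc U\to\mc M_\tau$ maps each point to a point with an asymptotic orbit. Moreover, $\mc M_\tau$ is identified with $\mc M$ by a diffeomorphism that tends to the identity, and the vector field on it is $\tau(\m F+O(\tau))$ in the $C^1$ norm. Here $\m F$ is the projection of $\m g$ onto $T\mc M$ along the range of $D\m f$.

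\textbf{(F4) Index} \cite{kras1984}. An asymptotically stable equilibrium of a smooth vector field has index $\pm1$. Hence, on any small neighborhood of it, the components of the field in any smooth frame take all values near zero.

\section{PROBLEM FORMULATION}
\label{sec:2}
Let $d\in\{2,3\}$. Agent $v\in\mc V$ has a fixed position $\m p_v\in\mb R^d$ and a heading $\m b_v\in\mb S^{d-1}$, whose tangent velocity it controls. For a target $\m p^*$, the desired headings are
\[
\m b_v^*=\frac{\m p^*-\m p_v}{\|\m p^*-\m p_v\|}.
\]
We write $\m b=(\m b_v)_{v\in\mc V}$. A star on a function of $\m b$ denotes its value at $\m b^*$.

\subsection{The pointing consensus problem}
The agents consist of a nonempty set $\mc L$ of leaders and of followers $1,\dots,n$, where $n\ge1$.

\begin{Assumption}\label{as:1}
Each leader $v$ knows $\m b_v^*$ and, as in \cite{trinh2018}, uses the law
\begin{equation}\label{eq:leader}
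\dot{\m b}_v=\m P_{\m b_v}\m b_v^*.
\end{equation}
Each follower $i$ senses $\m b_i$ and $\m b_j$, $j\in\mc N_i$, in its own right-handed frame. The directed graph $\mc G$ is fixed.
\end{Assumption}

\begin{Assumption}\label{as:2}
The points $\m p^*$ and $\m p_v$, $v\in\mc V$, form a generic list.
\end{Assumption}

Assumption \ref{as:2} excludes a set of measure zero. It implies that $\m b^*$ lies in no lower-dimensional subset of $(\mb S^{d-1})^{\mc V}$ that is semialgebraic over $\mb Q$. Indeed, the positions leading to such a subset satisfy a nontrivial rational polynomial equation. In particular, any $d$ desired headings are linearly independent.

A control law is \emph{admissible} if each follower uses
\[
\dot{\m b}_i=\m u_i\big(\m b_i,(\m b_j)_{j\in\mc N_i}\big),
\]
where $\m u_i$ is smooth, orthogonal to $\m b_i$, and satisfies
\[
\m u_i\big(\m R\m b_i,(\m R\m b_j)_j\big)=\m R\,\m u_i\big(\m b_i,(\m b_j)_j\big),\quad\forall\m R\in SO(d).
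\]
The last condition says that the law gives the same motion in every local frame. Constants in the law may be computed in advance from $\mc G$ and $\m b^*$, as the desired angles are in \cite{trinh2018}. The law of \cite{trinh2018} is admissible for $d=2$.

\begin{Problem}
Under Assumptions \ref{as:1}--\ref{as:2}, find all graphs on which an admissible law makes $\m b^*$ stable and almost globally attractive, and construct such a law.
\end{Problem}

\section{MAIN RESULTS}
\label{sec:3}
Until the statement of Theorem \ref{thm:main}, we suppose that $d=3$, that $\mc G$ is 2-rooted, and that Assumptions \ref{as:1}--\ref{as:2} hold.

\subsection{The proposed control law}
Each follower will use two neighbors. They are selected by the rubber band method of \cite{linial1988,cheriyan1994}, whose short proof we include.

\begin{Lemma}\label{lem:order}
There are numbers $x_v\in(0,1)$, $v\in\mc V$, such that each follower $i$ has neighbors $\ell(i),h(i)\in\mc N_i$ with $x_{\ell(i)}<x_i<x_{h(i)}$.
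\end{Lemma}
\begin{proof}
Give the leaders distinct values in $(0,1)$. For weights $a_{ij}\ge0$, consider the equations $\sum_{j\in\mc N_i}a_{ij}(x_i-x_j)=0$, $i=1,\dots,n$. They have a unique solution, rational in the weights, whenever all followers are reachable from $\mc L$ along edges of positive weight. This solution takes values in $(0,1)$.

Fix $i$ and two disjoint paths from $\mc L$ to $i$, each containing only one leader. Let $j,j'$ be their penultimate vertices. Remove $i$ from the paths and extend them to a spanning forest rooted at $\mc L$. With weight one on this forest and zero elsewhere, $x_j\ne x_{j'}$. Thus $x_j-x_{j'}$ is a nonzero rational function. Choose positive weights at which none of these $n$ functions vanishes. Each $x_i$ is then a positively weighted average of values that are not all equal.
\end{proof}

We label the followers so that $x_1\le\dots\le x_n$. Then $\ell(i)$ is a leader or a follower with a smaller label. Writing $\ell=\ell(i)$ and $h=h(i)$, define
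\begin{align*}
\rho_i&=\m b_\ell\tran\m b_i,\\
w_i&=\m b_h\tran\m P_{\m b_\ell}\m b_i+\sqrt{-1}\,\det[\m b_\ell,\m b_h,\m b_i],\\
\m y_i&=(\rho_i,\ \m b_\ell\tran\m b_h,\ w_i)\in\mb R^2\times\mb C.
\end{align*}
We have $|w_i|=\|\m P_{\m b_\ell}\m b_h\|\,\|\m P_{\m b_\ell}\m b_i\|$. When $w_i\neq0$, its argument $\theta_i$ is the angle about $\m b_\ell$ from $\m b_h$ to $\m b_i$. The \emph{shape} $\m y_i$ encodes the Gram matrix and the determinant of the three headings. Hence $\m y_i=\m y_i^*$ if and only if one rotation maps $(\m b_\ell^*,\m b_h^*,\m b_i^*)$ to $(\m b_\ell,\m b_h,\m b_i)$.

Let $\chi(t)=\exp(-1/t)$ for $t>0$, and $\chi(t)=0$ otherwise. The proposed law for follower $i$ is
\begin{subequations}\label{eq:law}
\begin{align}
\dot{\m b}_i&=(\rho_i^*-\rho_i)\m P_{\m b_i}\m b_{\ell}+\tau\omega_i\,g_i\,\m b_{\ell}\times\m b_i,\label{eq:law-a}\\
g_i&=e_i(e_i-\epsilon^i)+\chi\big(\|\m y_i-\m y_i^*\|^2-\delta\big),\\
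e_i&=\kappa_i\,\mathrm{Im}(w_i/w_i^*),
\end{align}
\end{subequations}
where $\epsilon^i$ is the $i$th power of $\epsilon$. This law is admissible and vanishes at $\m b^*$. The constants $\kappa_i\ne0$ are fixed in \eqref{eq:hadamard} below. The other parameters are positive and are chosen in the order
\begin{equation}\label{eq:order}
\delta,\quad\epsilon,\quad\omega_n,\ \omega_{n-1},\ \dots,\ \omega_1,\quad\tau,
\end{equation}
each sufficiently small given the preceding ones.

\begin{Remark}
The first term of \eqref{eq:law-a} draws $\m b_i$ to a circle around $\m b_\ell$. The second term drives $\m b_i$ forward along the circle, except in a thin region near the desired shape, where $g_i<0$. This region is a barrier that ends the search. Followers with larger labels search faster, like the wheels of an odometer.
\end{Remark}

\subsection{Analysis}
We first prove three geometric lemmas. They are used to show that a slow follower cannot be stopped at a wrong heading, whatever the faster followers do. We then prove convergence when all headings are on their circles, and finally treat the whole state space.

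\begin{Lemma}\label{lem:unique}
Let $\mc A$ be a set of followers. If $\m b_v=\m b_v^*$ for $v\notin\mc A$ and $\m y_i=\m y_i^*$ for $i\in\mc A$, then $\m b=\m b^*$.
\end{Lemma}
\begin{proof}
For $i\in\mc A$, let $\m R_i$ be the rotation with $\m b_v=\m R_i\m b_v^*$ on the triple $\{i,\ell(i),h(i)\}$. Let $\mc R$ be the set consisting of $\m I$ and these rotations. Suppose, for a contradiction, that $|\mc R|\ge2$. For $\m R\in\mc R$, put
\[
\mc B_{\m R}=\{v:\m b_v=\m R\m b_v^*\},\quad \mc A_{\m R}=\{i\in\mc A:\m R_i=\m R\}.
\]
Two of the sets $\mc B_{\m R}$ share at most one vertex, since a rotation is determined by its action on two independent vectors. For $\m R\ne\m I$, consider the union of the triples of $\mc A_{\m R}$. A vertex of this union with the least or the greatest value $x_v$ is not in $\mc A_{\m R}$. Hence $|\mc B_{\m R}|\ge|\mc A_{\m R}|+2$. Also, $\mc B_{\m I}\supseteq(\mc V\setminus\mc A)\cup\mc A_{\m I}$, and $\mc B_{\m I}$ contains at least two leaders. Summing gives
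\begin{equation}\label{eq:count}
\sum_{\m R\in\mc R}(|\mc B_{\m R}|-2)\ge|\mc V|-2.
\end{equation}

Consider families of at least two sets, each of size at least two, that are contained in the sets $\mc B_{\m R}$ for distinct $\m R$. Call such a family \emph{dense} if $\sum(|\mc B|-2)\ge|\bigcup\mc B|-2$. By \eqref{eq:count}, a dense family exists. Take one with the least total size $\sum|\mc B|$, and let $\mc W$ be its union.

A family of two sets is never dense, as they share at most one vertex. A member of size two could therefore be deleted, so all members have size at least three. A vertex in only one member could be deleted from it, so every vertex of $\mc W$ lies in at least two members. It follows that there are at least four members. By minimality, a nonempty proper subfamily with union $\mc X$ satisfies
\begin{equation}\label{eq:sub}
|\mc X|-2\ge\sum(|\mc B|-2),
\end{equation}
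with strict inequality if it has at least two members.

Let $\Gamma$ be the graph on $\mc W$ obtained by making each member a clique. If at most two vertices separated $\Gamma$, the family would split into two nonempty subfamilies whose unions $\mc X,\mc X'$ share at most two vertices. One of them has at least two members, so \eqref{eq:sub} would give
\[
|\mc W|-2\ge|\mc X|+|\mc X'|-4\ge|\mc W|-1.
\]
Thus $\Gamma$ is 3-connected.

Next, take either the whole family or the family without one member of size three. It covers $\mc W$, has at least three members, and satisfies $\sum(|\mc B|-2)\ge|\mc W|-3$. We claim that its graph is rigid in the plane. Otherwise the graph has $q\ge2$ maximal rigid subgraphs, each formed by a proper subfamily. Let $q'$ of these subfamilies have at least two members, so that $q+2q'\ge3$. By (F1) and \eqref{eq:sub}, the rank is at least
\[
2(|\mc W|-3)+2q'+q\ge2|\mc W|-3,
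\]
which contradicts non-rigidity. Hence $\Gamma$ is rigid, and it remains so after deletion of an edge in a member of size three. Every other edge lies in a $K_4$, so its deletion does not lower the rank either.

By (F1), the cone over $\Gamma$ is generically globally rigid in $\mb R^3$. Place its apex at $\m p^*$. The generic realization $(\m p_v)_{v\in\mc W}$ and the realization $(\m p^*-\|\m p^*-\m p_v\|\m b_v)_{v\in\mc W}$ have the same edge lengths. Therefore $\m b_v=\m Q\m b_v^*$ on $\mc W$ for one orthogonal matrix $\m Q$. Each member contains three independent desired headings, so its rotation equals $\m Q$. This is impossible, because the members have distinct rotations.
\end{proof}

Let $\mc A_k$ be the smallest set that contains $k$ and, with each element $i$, those of $\ell(i),h(i)$ that belong to $\{k,\dots,n\}$. Where all $w_i\ne0$, let $\m J_k$ be the differential of $(\rho_i,\theta_i)_{i\ge k}$ with respect to $(\m b_i)_{i\ge k}$. We call $\m b$ \emph{regular} if all $w_i\neq0$ and, for every $k$:
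\begin{itemize}
\item $\m J_k$ is invertible;
\item for every $j\in\mc A_k$, the variation of $(\m b_i)_{i\ge k}$ that gives $d\theta_j=1$ and makes the other components of $d(\rho_i,\theta_i)_{i\ge k}$ zero has $d\m b_k\ne\m 0$.
\end{itemize}
The set $\Sigma$ of non-regular configurations is closed and semialgebraic over $\mb Q$. Let $N=2|\mc V|$ be the dimension of the state space.

\begin{Lemma}\label{lem:regular}
We have $\dim\Sigma<N$. In particular, $\m b^*$ is regular.
\end{Lemma}
\begin{proof}
The set where some $w_i$ vanishes has codimension two, so its complement is connected. There, regularity is the nonvanishing of finitely many analytic quantities. It is therefore enough to find one regular configuration.

Take $\m b_v=[\cos x_v,\sin x_v,0]\tran$. Let $\xi_v$ be the variation of $\m b_v$ along the equator, and let $\eta_v\cos x_v$ be its vertical variation. Then
\[
d\rho_i=-\sin(x_i-x_\ell)(\xi_i-\xi_\ell),
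\]
which is a triangular invertible system in $(\xi_i)_{i\ge k}$. Since $w_i$ is real and positive here, $d\theta_i=d(\mathrm{Im}\,w_i)/w_i$. Put $t_v=\tan x_v$. Expanding the determinant along its last row shows that $d\theta_i$ is a positive multiple of
\[
\eta_i-\frac{t_h-t_i}{t_h-t_\ell}\,\eta_\ell-\frac{t_i-t_\ell}{t_h-t_\ell}\,\eta_h.
\]
The two fractions are positive and sum to one. On $(\eta_i)_{i\ge k}$, these forms have a matrix $\m I-\bm\Pi$ with $\bm\Pi$ substochastic. Iterating $\ell$ leads out of $\{k,\dots,n\}$, so $\bm\Pi$ has spectral radius less than one. Thus $(\m I-\bm\Pi)^{-1}=\sum_{m\ge0}\bm\Pi^m$, and its $(k,j)$ entry is positive for $j\in\mc A_k$. Both conditions follow.
\end{proof}

We write $\m b_{<k}=(\m b_1,\dots,\m b_{k-1})$, and similarly $\m b_{\le k}$. Define
\begin{align*}
\mc M&=\{\m b:\ \m b_v=\m b_v^*\ (v\in\mc L),\ \rho_i=\rho_i^*\ (1\le i\le n)\},\\
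\mc H_i&=\{\m b\in\mc M:\ e_i=0,\ \|\m y_i-\m y_i^*\|^2\le\delta\}.
\end{align*}
The set $\mc M$ is a compact $n$-dimensional manifold, because $\m b_i$ ranges over a circle once $\m b_{<i}$ is given. The set $\mc H_i$ does not depend on $\kappa_i$. It is the set on which follower $i$ stops searching in the limit $\epsilon=0$.

\begin{Lemma}\label{lem:dim}
The following holds for all small $\delta>0$. For every $k$, every unit vector $\bm\beta\ne\m b_k^*$ and every $\mc S\subseteq\{k,\dots,n\}$, the set
\[
\mc Z_{\mc S}=\{\m b\in\mc M:\m b_{<k}=\m b^*_{<k},\ \m b_k=\bm\beta\}\cap\bigcap_{i\in\mc S}\mc H_i
\]
has dimension less than $u=n-k+1-|\mc S|$.
\end{Lemma}
\begin{proof}
Take $\delta<\min_i|w_i^*|^2$, so that $\theta_i=\theta_i^*$ on $\mc H_i$.

Suppose first that $\mc A_k\subseteq\mc S$. With the leaders and $\m b_{<k}$ at their desired values, the shapes $\m y_i$, $i\in\mc A_k$, depend only on the headings in $\mc A_k$. The Jacobian of the equations $\rho_i=\rho_i^*$, $\theta_i=\theta_i^*$, $i\in\mc A_k$, is a diagonal block of the block triangular matrix $\m J_k$. By Lemma \ref{lem:regular}, the desired headings are an isolated solution. By Lemma \ref{lem:unique} and compactness, all solutions with $\|\m y_i-\m y_i^*\|^2\le\delta$, $i\in\mc A_k$, approach this one as $\delta\to0$. Hence $\mc Z_{\mc S}$ is empty for $\delta$ below a bound that is independent of $\bm\beta$.

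Suppose now that $j\in\mc A_k\setminus\mc S$. Consider the map
\[
\Psi(\m b)=\big((\m b_v)_{v\in\mc L},\ \m b_{<k},\ (\rho_i)_{i\ge k},\ (w_i/|w_i|)_{i\in\mc S}\big),
\]
defined where $w_i\ne0$ for $i\in\mc S$. It takes values in a manifold of dimension $N-u$ and is a submersion outside $\Sigma$. The set $\mc Z_{\mc S}$ lies in the fiber $\Phi$ through $\m b^*$. At every point of the $u$-dimensional manifold $\Phi\setminus\Sigma$, the variation with $d\theta_j=1$ is tangent to $\Phi$ and moves $\m b_k$. Therefore $\dim(\mc Z_{\mc S}\setminus\Sigma)<u$.

It remains to show that $\dim(\Phi\cap\Sigma)<u$. Let $\mc Y$ be the set of values of $\Psi$ whose fibers meet $\Sigma$ in dimension at least $u$. If $\mc Y$ is nonempty, (F2) gives
\[
\dim\big(\Psi^{-1}(\mc Y)\setminus\Sigma\big)\le\dim\mc Y+u\le\dim\Sigma<N.
\]
The set on the left is semialgebraic over $\mb Q$, so it does not contain $\m b^*$. Since $\m b^*\notin\Sigma$, we obtain $\Psi(\m b^*)\notin\mc Y$.
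\end{proof}

Fix such a $\delta$. We now introduce the reduced dynamics on $\mc M$. At $\m b\in\mc M$, let $\mc T$ be the space spanned by the tangent planes of the leaders and by the vectors $\m P_{\m b_i}\m b_{\ell(i)}$, each placed in the $i$th factor. The equations defining $\mc M$ have a triangular invertible differential on $\mc T$, so $\mc T$ is complementary to $T\mc M$. Place $\m b_{\ell(i)}\times\m b_i$ in the $i$th factor, and let $\m X_i$ be its projection onto $T\mc M$ along $\mc T$. By triangularity, $\m X_i$ fixes $\m b_{<i}$ and rotates $\m b_i$ about $\m b_{\ell(i)}$ at unit rate. Put
\begin{equation}\label{eq:reduced}
\m F_k=\sum_{i\ge k}\omega_ig_i\m X_i,\qquad\m F_{n+1}=\m 0.
\end{equation}
The derivative of a function $\psi$ along $\m X_i$ is written $\m X_i\psi$.

We also need coordinates adapted to the order of the followers. For $\m b_{<k}$ near $\m b^*_{<k}$, the equations $\rho_i=\rho_i^*$, $\theta_i=\theta_i^*$, $i\ge k$, have a unique solution $(\m b_i)_{i\ge k}$ near the desired one, since $\m J_k$ is invertible. Let $z_k\in\mb R/2\pi\mb Z$ be the angle about $\m b_{\ell(k)}$ from the $k$th heading of this solution to $\m b_k$. We represent it in $(-\pi,\pi]$. The function $z_k$ depends only on $\m b_{\le k}$ and is defined on the whole circle of $\m b_k$. It satisfies
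\begin{equation}\label{eq:Xz}
\m X_kz_k=1,\qquad\m X_jz_k=0\quad(j>k).
\end{equation}
Thus $\m z=(z_1,\dots,z_n)$ is a chart of $\mc M$ centered at $\m b^*$. Near $\m b^*$, the manifold $\{e_k=\dots=e_n=0\}$ is contained in $\{z_k=\dots=z_n=0\}$. Both have dimension $k-1$, so they coincide. Hence there are smooth functions $c_{kj}$ with
\begin{equation}\label{eq:hadamard}
e_k=\sum_{j\ge k}c_{kj}(\m z)z_j,\qquad c_{kk}(\m 0)=1.
\end{equation}
Here $c_{kk}(\m 0)\ne0$ because $\m J_1$ is invertible, and the normalization $c_{kk}(\m 0)=1$ defines $\kappa_k$.

Fix $a\in(0,1)$ so small that the sets
\[
\mc Q_k(r)=\{\m b\in\mc M:|z_j|\le r\text{ for }j<k\},\quad r\le a,
\]
are successively well defined, with $z_k$ smooth near $\mc Q_k(a)$. We also require that $|c_{kk}-1|\le1/20$ and $\|\m y_k-\m y_k^*\|^2<\delta$ for all $k$ on the cube $\mc Q_{n+1}(a)$. Note that $\mc Q_1(r)=\mc M$.

The faster followers need not settle while follower $k$ has a wrong heading. As in \cite{artstein1996}, we therefore average over the invariant measures of the fast flow. The next lemma shows that follower $k$ keeps advancing on average.

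\begin{Lemma}\label{lem:drift}
For every $k$ and $r>0$, there is $\gamma\in(0,a]$ with the following property. If $\epsilon\le\gamma$ and $\omega_j\le\gamma\omega_{j+1}$ for $k<j<n$, then $\int g_k\,d\mu>0$ for every ergodic invariant probability measure $\mu$ of $\m F_{k+1}$ on $\mc Q_k(\gamma)\cap\{|z_k|\ge r\}$.
\end{Lemma}
\begin{proof}
Otherwise there are $\gamma_m\to0$, corresponding parameters, and ergodic measures $\mu_m$ with $\int g_k\,d\mu_m\le0$. The flow of $\m F_{k+1}$ preserves $\m b_{\le k}$, so $\m b_{\le k}$ is constant on the support of $\mu_m$. Pass to a weakly convergent subsequence. Its limit $\mu$ is a probability measure on
\[
\{\m b\in\mc M:\m b_{<k}=\m b^*_{<k},\ \m b_k=\bm\beta\}
\]
for some $\bm\beta\ne\m b_k^*$. Each $g_j$ converges uniformly to
\[
\bar g_j=e_j^2+\chi\big(\|\m y_j-\m y_j^*\|^2-\delta\big)\ge0,
\]
whose zero set in $\mc M$ is $\mc H_j$. Since $\int\bar g_k\,d\mu\le0$, we have $\mu(\mc H_k)=1$.

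Let $j>k$, and let $\psi$ be a smooth function of $\m b_{\le j}$. Invariance of $\mu_m$ gives
\[
\sum_{i=k+1}^{j}\frac{\omega_i}{\omega_j}\int g_i\,\m X_i\psi\,d\mu_m=0.
\]
In the limit, $\int\bar g_j\,\m X_j\psi\,d\mu=0$. Hence the image of the finite measure $\bar g_j\mu$ under $\m b\mapsto\m b_{\le j}$ is invariant under rotations of $\m b_j$ about $\m b_{\ell(j)}$. A Borel set that meets each circle at most once has infinitely many disjoint rotated copies, so it is null for this image measure. Consequently,
\begin{equation}\label{eq:null}
\mu(\mc C\setminus\mc H_j)=0
\end{equation}
for every semialgebraic $\mc C\subseteq\mc M$ on which $\m b_j$ is a function of $\m b_{<j}$.

Fix $\mc S\subseteq\{k,\dots,n\}$ with $k\in\mc S$. Decompose $\mc Z_{\mc S}$ into cells, with the coordinates ordered as $\m b_1,\dots,\m b_n$. By Lemma \ref{lem:dim}, the dimension of each cell is less than the number of indices in $\{k,\dots,n\}\setminus\mc S$. By (F2), for one such index $j$, the heading $\m b_j$ is a function of $\m b_{<j}$ on the cell. Then \eqref{eq:null} shows that the points with $\{j\ge k:\m b\in\mc H_j\}=\mc S$ form a $\mu$-null set. Summing over $\mc S$ gives $\mu(\mc H_k)=0$, a contradiction.
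\end{proof}

Set $a_{n+1}=a$. For $k=n,\dots,1$, let $a_k$ be the minimum of $a_{k+1}$ and the number $\gamma$ given by Lemma \ref{lem:drift} for $r=a_{k+1}$. From now on, we require $\epsilon\le a_1/2$ and $\omega_j\le a_1\omega_{j+1}$, and we put $\zeta_j=z_j/\epsilon^j$.

Consider a point of the cube with $|\zeta_j|\le2$ for all $j>k$. By \eqref{eq:hadamard}, $|e_k/\epsilon^k-c_{kk}\zeta_k|\le1/20$ if $\epsilon$ is small. Since $g_k=e_k(e_k-\epsilon^k)$ on the cube, at such a point
\begin{equation}\label{eq:sign}
\begin{aligned}
g_k&>0&&\text{if }\zeta_k\notin(-1/8,\,9/8),\\
g_k&<0&&\text{if }\zeta_k\in[1/8,\,7/8].
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:trap}
Let $\epsilon,\omega_n,\dots,\omega_k$ be successively small enough. Suppose that a $C^1$ curve $\m b:[0,\infty)\to\mc Q_k(a_k)$ satisfies $\|\dot{\m b}-\m F_k(\m b)\|\le\omega_k^2$. Then there are $s_k,\dots,s_n\in\{0,1\}$ such that $|\zeta_j-s_j|\le1/4$ for all $j\ge k$ and all large $t$.
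\end{Lemma}
\begin{proof}
We use downward induction on $k$. For $k=n$, the statements below about indices $j>k$ are vacuous. Let $\mc K^+$ and $\mc K^-$ be the subsets of $\mc Q_k(a_k)$ where $\zeta_k\notin(-1/8,9/8)$ and $\zeta_k\in[1/8,7/8]$, respectively. They are compact and invariant under the flow $\varphi^t$ of $\m F_{k+1}$.

We claim that $\pm\int g_k\,d\mu>0$ for every ergodic measure $\mu$ of $\varphi^t$ on $\mc K^\pm$. The value of $z_k$ is constant on the support of $\mu$. If $|z_k|\ge a_{k+1}$, the support lies in $\mc K^+$ and Lemma \ref{lem:drift} applies. Otherwise it lies in $\mc Q_{k+1}(a_{k+1})$. By induction, every orbit there eventually stays in the closed set where $|\zeta_j|\le2$ for $j>k$. By Poincar\'e recurrence, $\mu$ is carried by that set, and \eqref{eq:sign} proves the claim.

By ergodic decomposition, the claim holds for all invariant probability measures on $\mc K^\pm$. It follows that there are $T,c>0$ with
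\begin{equation}\label{eq:average}
\pm\int_0^Tg_k(\varphi^t(\m b))\,dt\ge2c,\quad\forall\m b\in\mc K^\pm.
\end{equation}
Indeed, the left side is positive on $\mc K^\pm$ for all large $T$, since otherwise a weak limit of time averages would violate the claim. Compactness then gives $c$. Neither $T$ nor $c$ depends on $\omega_k$.

Now consider the given curve. It satisfies $\dot{\m b}=\m F_{k+1}(\m b)+O(\omega_k)$ and, by \eqref{eq:Xz}, $\dot z_k=\omega_kg_k+O(\omega_k^2)$. Gronwall's inequality gives, uniformly in the curve and in $t$,
\[
\int_t^{t+T}\dot z_k\,dt'=\omega_k\int_0^Tg_k\big(\varphi^{t'}(\m b(t))\big)\,dt'+O(\omega_k^2).
\]
Take $\omega_k$ small. Then $z_k$ moves by at most $\epsilon^k/16$ during any interval of length $T$. By \eqref{eq:average}, over such an interval it advances by at least $c\omega_k$ if the curve starts in $\mc K^+$, and it retreats by at least $c\omega_k$ if the curve starts in $\mc K^-$.

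Sample the curve at the multiples of $T$. From $\mc K^+$, the samples advance around the circle until $|\zeta_k|<1/8$. From $\mc K^-$, they retreat until $|\zeta_k|<1/8$. The steps are too short to skip this interval, and after reaching it the samples satisfy $|\zeta_k|\le3/16$ forever. The only other possibility is that all samples satisfy $|\zeta_k-1|<1/8$. In both cases, $|\zeta_k-s_k|\le1/4$ for some $s_k\in\{0,1\}$ and all large $t$.

If $k<n$, the curve therefore eventually stays in $\mc Q_{k+1}(a_{k+1})$. For small $\omega_k$, it also satisfies $\|\dot{\m b}-\m F_{k+1}(\m b)\|\le\omega_{k+1}^2$. The induction hypothesis completes the proof.
\end{proof}

For $\m s\in\{0,1\}^n$, let $\mc D_{\m s}$ be the box $\|\bm\zeta-\m s\|_\infty\le1/4$.

\begin{Lemma}\label{lem:reduced}
Let $\epsilon,\omega_n,\dots,\omega_1$ be successively small enough. Let $\m F$ be a vector field on $\mc M$ that is sufficiently $C^1$-close to $\m F_1$ and has a zero in the interior of $\mc D_{\m 0}$. Then this zero is exponentially stable and attracts almost every point of $\mc M$.
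\end{Lemma}
\begin{proof}
By Lemma \ref{lem:trap} with $k=1$, every orbit of $\m F$ eventually stays in one box $\mc D_{\m s}$. On $\|\bm\zeta\|_\infty\le2$, write the dynamics as
\[
\dot\zeta_k=\omega_k\epsilon^k\big[\zeta_k(\zeta_k-1)+q_k(\bm\zeta)\big].
\]
By \eqref{eq:reduced} and \eqref{eq:Xz}, the remainder $q_k$ has three parts. The first comes from $e_k/\epsilon^k-\zeta_k$, which is $O(\epsilon)$ in the $C^1$ norm with respect to $\bm\zeta$, by \eqref{eq:hadamard}. The second comes from the terms $\omega_jg_j\m X_jz_k$ with $j<k$. For fixed $\epsilon$, it is $O(\max_{j<k}\omega_j/\omega_k)$ in the same norm. The third comes from $\m F-\m F_1$. By the order of our choices, we may thus assume that each $q_k$ is $\frac14$-Lipschitz for the maximum norm.

Let $\bm\Delta=\bm\zeta-\bm\zeta'$ be the difference of two solutions in $\mc D_{\m s}$. Then
\[
\dot\Delta_k=\omega_k\epsilon^k\big[(\zeta_k+\zeta_k'-1)\Delta_k+q_k(\bm\zeta)-q_k(\bm\zeta')\big].
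\]
The factor $\zeta_k+\zeta'_k-1$ is at most $-1/2$ if $s_k=0$, and at least $1/2$ if $s_k=1$. Put $\lambda=\frac14\min_k\omega_k\epsilon^k$. Whenever $|\Delta_k|=\|\bm\Delta\|_\infty>0$, we obtain
\begin{equation}\label{eq:cone}
\begin{aligned}
\tfrac{d}{dt}|\Delta_k|&\le-\lambda|\Delta_k|&&\text{if }s_k=0,\\
\tfrac{d}{dt}|\Delta_k|&\ge\lambda|\Delta_k|&&\text{if }s_k=1.
\end{aligned}
\end{equation}
For $\m s=\m 0$, take $\bm\zeta'$ to be the given zero. By \eqref{eq:cone}, it is exponentially stable and attracts every orbit that stays in $\mc D_{\m 0}$.

For $\m s\ne\m 0$, let $m_1=\max_{s_k=1}|\Delta_k|$ and $m_0=\max_{s_k=0}|\Delta_k|$, where an empty maximum is zero. By \eqref{eq:cone}, the inequality $m_1>m_0$ persists once it holds, and then $m_1$ grows exponentially. Two solutions that stay in $\mc D_{\m s}$ for all $t\ge0$ must therefore have $m_1\le m_0$ initially. The initial points of such solutions thus lie on a Lipschitz graph over the coordinates with $s_k=0$, which is a null set. Its preimages under the flow at integer times are also null. Hence almost every orbit ends in $\mc D_{\m 0}$.
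\end{proof}

These lemmas lead to the following characterization.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, let $\mc G$ be any directed graph, and let Assumptions \ref{as:1}--\ref{as:2} hold. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The graph $\mc G$ is $(d-1)$-rooted.
\item[(ii)] Some admissible law makes $\m b^*$ locally asymptotically stable.
\item[(iii)] Some admissible law makes $\m b^*$ locally exponentially stable and gives $\m b(t)\to\m b^*$ for almost every $\m b(0)$.
\end{enumerate}
If $d=3$ and (i) holds, the law \eqref{eq:law} satisfies (iii) when the parameters \eqref{eq:order} are successively small enough.
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii).

\emph{(i) implies (iii) for $d=3$.} Write \eqref{eq:leader} and \eqref{eq:law} as $\dot{\m b}=\m f(\m b)+\tau\m g(\m b)$. The zeros of $\m f$ are given by $\m b_v=\pm\m b_v^*$ for the leaders and $\rho_i\in\{\rho_i^*,1,-1\}$ for the followers. Each choice $\sigma$ of these alternatives defines a compact manifold $\mc M_\sigma$, whose dimension is the number of followers with $\rho_i=\rho_i^*$. One of these manifolds is $\mc M$.

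On $\mc M_\sigma$, the Jacobian $D\m f$ is block triangular. A leader at $\pm\m b_v^*$ contributes the block $\mp\m I_2$. A follower with $\rho_i=\pm1$ contributes $(1\mp\rho_i^*)\m I_2$. A follower with $\rho_i=\rho_i^*$ contributes the eigenvalues $0$ and $(\rho_i^*)^2-1<0$. Hence (F3) applies to every $\mc M_\sigma$, and only $\mc M$ has no unstable eigenvalue. Let $\mc U_\sigma$ be disjoint neighborhoods given by (F3).

We show that, for small $\tau$, every orbit eventually stays in one $\mc U_\sigma$. Put $V_v=1-\m b_v\tran\m b_v^*$ for the leaders and $V_i=\frac12(\rho_i-\rho_i^*)^2$ for the followers. Along $\m f$, we have $\dot V_v=-\|\m f_v\|^2$ for a leader, and
\begin{align*}
\dot V_i&\le-\|\m f_i\|^2+\|\m f_i\|\,\|\m f_{\ell(i)}\|\\
&\le-\tfrac12\|\m f_i\|^2+\tfrac12\|\m f_{\ell(i)}\|^2
\end{align*}
for a follower. Define weights recursively by $C_v=1+\sum_{\ell(i)=v}C_i$, and let $V=\sum_vC_vV_v$. Along the full system,
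\begin{equation}\label{eq:lyap}
\dot V\le-\tfrac12\|\m f\|^2+O(\tau).
\end{equation}
The function $V$ is constant on each $\mc M_\sigma$. Choose neighborhoods $\mc U'_\sigma$ of $\mc M_\sigma$ with closures inside $\mc U_\sigma$. By \eqref{eq:lyap}, there is $c>0$ such that, for all small $\tau$, every crossing of $\mc U_\sigma\setminus\mc U'_\sigma$ lowers $V$ by at least $3c$. Choose smaller neighborhoods $\mc U''_\sigma\subset\mc U'_\sigma$ on which $|V-V(\mc M_\sigma)|\le c$. For small $\tau$, $\dot V$ is bounded above by a negative constant outside their union, so every orbit visits this union at arbitrarily large times. If an orbit passes from $\mc U''_\sigma$ to the outside of $\mc U_\sigma$, its next visit is to a set $\mc U''_{\sigma'}$ with $V(\mc M_{\sigma'})\le V(\mc M_\sigma)-c$. This can happen only finitely often, which proves the assertion.

By (F3), the orbits that eventually stay in $\mc U_\sigma$ with $\mc M_\sigma\ne\mc M$ form a null set. On $\mc M$, the range of $D\m f$ is contained in $\mc T$ and has the same dimension, so it equals $\mc T$. The vector field on $\mc M_\tau$, divided by $\tau$, therefore tends to $\m F_1$ in $C^1$. The equilibrium $\m b^*$ lies on $\mc M_\tau$, and for small $\tau$ it corresponds to an interior point of $\mc D_{\m 0}$. By Lemma \ref{lem:reduced}, it is exponentially stable within $\mc M_\tau$ and attracts almost all of $\mc M_\tau$. The normal directions are exponentially contracting, so $\m b^*$ is exponentially stable in the whole space. Finally, the preimage of a null set under the submersion of (F3), and under the flow at integer times, is null. This proves (iii).

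\emph{(i) implies (iii) for $d=2$.} Choose a spanning forest rooted at $\mc L$, with parent map $\ell$, and use the law of \cite{trinh2018} on it. If $\phi_v$ is the angle from $\m b_v^*$ to $\m b_v$, this law reads $\dot\phi_v=\sin(\phi_{\ell(v)}-\phi_v)$, with $\phi_{\ell(v)}=0$ for a leader. With $V_v=1-\cos(\phi_v-\phi_{\ell(v)})$ and the weights above, $\dot V\le-\frac12\sum_v\dot\phi_v^2$. So every orbit converges to a point of $\{0,\pi\}^{\mc V}$. The Jacobians at these points are triangular with diagonal entries $\pm1$, and only the one at the origin is Hurwitz. The stable manifolds of the other points are null.

\emph{(ii) implies (i).} The argument is of the type used by Brockett \cite{brockett1983}. Suppose that (i) fails at a follower $i$. By Menger's theorem, some set $\mc C\not\ni i$ of $d-2$ vertices meets all paths from $\mc L$ to $i$. Let $\mc S$ be the set of vertices from which $i$ is reachable in $\mc G-\mc C$. It contains $i$ and no leader, and all its in-neighbors lie in $\mc S\cup\mc C$.

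Consider any admissible law near $\m b^*$. For $v\in\mc S$, express $\m u_v$ in the following tangent frame. If $d=2$, use $\m b_v$ rotated by $\pi/2$. If $d=3$ and $\mc C=\{j\}$, use $\m P_{\m b_v}\m b_j$ and $\m b_j\times\m b_v$. The resulting $(d-1)|\mc S|$ components are rotation-invariant functions of the headings in $\mc S\cup\mc C$. The group $SO(d)$ acts freely on these headings. Hence the rank of the component map is at most
\[
(d-1)(|\mc S|+d-2)-\tfrac{d(d-1)}{2}=(d-1)|\mc S|-1,
\]
where the equality uses $d\in\{2,3\}$. By Sard's theorem, its image has empty interior. By (F4), $\m b^*$ is not asymptotically stable.
\end{proof}

\subsection{Discussions}
\textbf{The role of the dimension}: The planar part of Theorem \ref{thm:main} is essentially the theorem of \cite{trinh2018} applied to a spanning forest, and is included for comparison. The contribution is the case $d=3$. There, a single neighbor leaves a follower free to rotate about that neighbor's heading. A common frame would remove this freedom, since the follower could then be given its desired heading directly. Without one, the missing information must arrive along a second path, which may pass through agents that depend on the follower itself.

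\textbf{The choice of the parameters}: Follower $i$ stores its desired shape and the scalars $\kappa_i$, $\delta$, $\epsilon^i$ and $\tau\omega_i$. Unlike the unit gains of \cite{trinh2018}, these scalars depend on the whole desired configuration. The constants $\kappa_i$ come from the linearization at $\m b^*$. The bounds on the parameters \eqref{eq:order} come from compactness arguments and are not explicit. Almost every trajectory converges exponentially, but the rate may be very small in a large network.

\section{EXAMPLES}
\label{sec:4}
We illustrate the theorem analytically for six agents in generic position in space. The leaders are labeled $0$ and $5$, and the followers are $1,\dots,4$.

First let $\mc N_i=\{i-1,i+1\}$, so that the followers form a chain between the leaders. This graph is 2-rooted. Deleting any edge leaves a follower with one neighbor, so by Theorem \ref{thm:main} no proper spanning subgraph admits a stabilizing admissible law. In particular, the cycles cannot be removed. The angles between neighboring headings do not determine the solution either, as they give five equations for eight degrees of freedom. Lemma \ref{lem:order} holds with $x_v=(v+1)/7$, $\ell(i)=i-1$ and $h(i)=i+1$. With suitable parameters, the law \eqref{eq:law} directs all six headings to the target from almost every initial condition.

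Next let $\mc N_1=\{0,5\}$, $\mc N_2=\{1,4\}$, $\mc N_3=\{1,2\}$ and $\mc N_4=\{1,3\}$. Each follower again has two neighbors and is reachable from both leaders. However, every path from the leaders to $\{2,3,4\}$ passes through agent $1$. No admissible law stabilizes the desired headings, even if agent $1$ is allowed to sense all other agents.

\section{CONCLUSIONS}
\label{sec:5}
For generic positions in three dimensions, smooth memoryless laws that use no common frame can stabilize pointing consensus exactly on 2-rooted graphs. On these graphs, with or without cycles, the stabilization can be made exponential and almost global. The proof combines a rigidity argument with an averaging argument that rules out false stops of a circular search.

It remains open to find explicit parameter bounds and laws whose convergence time grows moderately with the number of agents. We also do not know whether $(d-1)$-rootedness suffices when $d\ge4$, where a follower would have to search a sphere instead of a circle.

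\end{document}
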